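# Undecidability of dimension-free global optimality for $S_2$–$S_p$ minimization over the positive semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Global solutions of semidefinite least squares with a Schatten $p$-quasi norm penalty are fixed points of the $p$-thresholding operator. Chen, Xiu and Peng asked which fixed points are global solutions. We study this question for the loss $\|W^{1/2}(X-Y)W^{1/2}\|_F^2$, for which the cases $p=0$, $p=1$ and $W=I$ have closed-form solutions. Call a solution completely global if, for every $k$, it remains global when it and the data are repeated $k$ times along the diagonal. For each fixed rational $p\in(0,1)$, we prove that it is undecidable whether a given rational fixed point is completely global. This holds with $W$ within any prescribed positive distance of the identity, and under the promise that the point is either completely global or beaten by a fixed constant factor for some $k$. Consequently, no recursively enumerable condition characterizes the completely global fixed points, and the limiting optimal value per block cannot be computed within a certain constant relative error. For a single block, recognizing the global solutions among the fixed points is decidable but coNP-hard. The proofs embed two-prover games in the problem and apply the theorem $\mathrm{MIP}^*=\mathrm{RE}$ and the PCP theorem.

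**Keywords** $S_2$–$S_p$ minimization · Positive semidefinite cone · Thresholding operator · Global solution · Undecidability

## 1 Introduction

This paper concerns the $S_2$–$S_p$ problem

$$\min_{X\succeq0}\ \|\mathcal A(X)-B\|_F^2+\nu\|X\|_{S_p}^p, \tag{1.1}$$

where $X\in\mathbb S^N$, $\mathcal A$ is linear, $\nu>0$, $0<p<1$, and $\|X\|_{S_p}^p=\operatorname{tr}X^p$. We take $\mathcal A(X)=W^{1/2}XW^{1/2}$ with $W\succ0$, and $B=\mathcal A(Y)$. The problem becomes

$$\min_{X\succeq0}\ f(X):=\|W^{1/2}(X-Y)W^{1/2}\|_F^2+\nu\|X\|_{S_p}^p . \tag{1.2}$$

This weighted norm is standard in correlation matrix problems [7].

Building on the half thresholding theory of Xu et al. [16], Chen, Xiu and Peng [3] solved (1.2) for $W=I$. Put

$$t_p:=\frac{2-p}{2(1-p)},\qquad L_\nu:=(\nu(1-p))^{1/(2-p)}.$$

Let $h_\nu(t)=0$ for $t<t_pL_\nu$. For $t>t_pL_\nu$, let $h_\nu(t)$ be the unique $x>L_\nu$ with $x+\frac{\nu p}2x^{p-1}=t$. At the threshold, both $0$ and $L_\nu$ are allowed. The solution is $\mathcal H_\nu(Y)$, obtained by applying $h_\nu$ to the eigenvalues of $Y$. They deduced a necessary condition for global solutions of (1.1), which for (1.2) reads

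$$X=\mathcal H_{\nu\mu}\big(X+\mu W(Y-X)W\big),\qquad 0<\mu\le\|W\|^{-2}. \tag{1.3}$$

They closed by asking for conditions under which such fixed points are global solutions.

Problem (1.2) looks like a favourable case for this question, because both endpoints are explicit for every $W$. Write $Z=W^{1/2}XW^{1/2}$. For the rank penalty ($p=0$), an optimal $Z$ keeps the eigenvalues of $B$ that exceed $\sqrt\nu$. For the trace penalty ($p=1$), the optimal $Z$ is the positive part of $B-\frac\nu2W^{-1}$.

Chen, Ge, Wang and Ye [2] proved that $l_2$–$l_p$ minimization with a general matrix is strongly NP-hard. That result does not cover (1.2), whose diagonal version splits into scalar problems. More recently, Kamber and Parhi [9] studied uniqueness in the unweighted problem, Shen et al. [14] developed proximal algorithms for Schatten $p$ penalties, and McRae and Zhang [13] obtained sharp guarantees for the factored matrix LASSO under restricted isometry. None of these characterizes the global fixed points of (1.3).

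The closed formulas above and condition (1.3) are *dimension-free*: they are preserved when every matrix is repeated along the diagonal. So is any condition written as identities or semidefinite inequalities between sums, products and spectral functions of the matrices. Let $f_k$ be the objective (1.2) for the data $(W\otimes I_k,Y\otimes I_k)$, and let $f_k^*$ be its minimum over $\mathbb S_+^{Nk}$. We call $X$ *completely global* if $X\otimes I_k$ minimizes $f_k$ for every $k$, that is, if $f_k^*=kf(X)$ for every $k$. A dimension-free sufficient condition can certify only such points. For $p=0$, $p=1$ or $W=I$, the formulas show that all global solutions are completely global.

We show that for rational $p\in(0,1)$ and $W$ arbitrarily close to $I$, complete global optimality of a fixed point is undecidable, even with a constant gap in the objective (see Theorem 3.4). Hence every recursively enumerable family of lower bounds valid for all $k$ loses a constant factor on some instance (see Corollary 3.5). Moreover, no orthogonally equivariant formula solves (1.2) (see Corollary 3.6). These statements need no unproved complexity assumption. For $k=1$, the same construction gives coNP-hardness (see Theorem 3.7).

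The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. [8], in the bounded-answer form of Dong et al. [5]. Encoding games by orthogonality relations between projectors is an idea from [11], and gap-preserving reductions appear in [4,12]. Our contribution is to realize such relations in a problem with one matrix variable, two data matrices and an almost isotropic loss, while keeping a prescribed fixed point exactly optimal whenever the game has no good strategy.

Section 2 contains the two reductions. Section 3 combines them and derives the main results. Section 4 comments on their scope.

## 2 Some lemmas

Throughout, $p\in(0,1)$ and $\kappa>0$ are fixed rational numbers. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A projector is a real orthogonal projector. For a small $\delta>0$, denote

$$\nu:=\frac{1-\delta}{1-p},\qquad G:=WYW,\qquad \beta(z):=\frac{p}{2(1-p)}z^{2-2/p},$$

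$$\Phi(z):=zW+(1-\delta)\beta(z)I-G,$$

and, for $\lambda>0$ and a unit vector $u$,

$$F(\lambda,u):=\lambda^2(u^TWu)^2-2\lambda u^TGu+\nu\lambda^p.$$

**Lemma 2.1** *The following identities hold.*

(i) *If $X=\sum_j\lambda_ju_ju_j^T$ with $\lambda_j>0$ and orthonormal $u_j$, then*

$$f(X)-f(0)=\sum_jF(\lambda_j,u_j)+\sum_{i\ne j}\lambda_i\lambda_j(u_i^TWu_j)^2 .$$

(ii) *If $z=\lambda^{p/2}$, then*

$$F(\lambda,u)=(\lambda u^TWu-z)^2+2\lambda u^T\Phi(z)u-\delta z^2 .$$

*Proof* For (i), expand $f(X)-f(0)=\operatorname{tr}(WXWX)-2\operatorname{tr}(GX)+\nu\operatorname{tr}X^p$. For (ii), use $2\lambda\beta(z)=pz^2/(1-p)$. □

We shall choose $W$ and $G$ so that $\Phi$ vanishes on prescribed subspaces at prescribed values of $z$.

A *system* consists of $K\ge2$ *classes* and rational $D\times D$ matrices $M_{cc'}=M_{c'c}^T$ for $c\ne c'$, with $\|M_{cc'}\|\le1$. We call these matrices *links*. For projectors $P=(P_c)$ on $\mathbb R^D\otimes\mathbb R^k$, define

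$$v(P):=\sum_{c\ne c'}\|P_c(M_{cc'}\otimes I_k)P_{c'}\|_F^2 .$$

Given a system, form $V=[V_1,\dots,V_K]$ as follows. Start with $I_{KD}$. For each pair $c<c'$, append a block row with $I_D$ in position $c$, $M_{cc'}$ in position $c'$, and zeros elsewhere. Then $V$ has $N=K(K+1)D/2$ rows, and $\Gamma:=V^TV$ satisfies

$$\Gamma_{cc'}=M_{cc'}\ (c\ne c'),\qquad \|\Gamma_{cc}\|\le K,\qquad I\preceq\Gamma\preceq2KI .$$

For symmetric scalars $e_{cc'}$, bounding block row sums gives

$$\|[e_{cc'}\Gamma_{cc'}]\|\le2K\max|e_{cc'}| . \tag{2.1}$$

Put $\mathcal V_c:=\operatorname{range}V_c$, $V^+:=\Gamma^{-1}V^T$ and $\Pi:=I-VV^+\neq0$.

For distinct nodes $z_1,\dots,z_K>0$, let $\lambda_c:=z_c^{2/p}$. With square brackets denoting divided differences, define

$$s_{cc}:=-\beta'(z_c)=z_c/\lambda_c,\qquad s_{cc'}:=-(1-\delta)\beta[z_c,z_{c'}]\quad(c\ne c'),$$

$$g_{cc'}:=z_cs_{cc'}+(1-\delta)\beta(z_c).$$

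Both arrays are symmetric. Our data are

$$W:=(V^+)^T[s_{cc'}\Gamma_{cc'}]V^++(1+\kappa)\Pi,\qquad G:=(V^+)^T[g_{cc'}\Gamma_{cc'}]V^+,\qquad Y:=W^{-1}GW^{-1}. \tag{2.2}$$

Both $W$ and $G$ preserve $\operatorname{range}V$. Newton's interpolation formula gives

$$V_c^T\Phi(z)V_{c'}=\Big((1-\delta)(z-z_c)(z-z_{c'})\beta[z,z_c,z_{c'}]+\delta(z-z_c)s_{cc}\mathbf 1_{c=c'}\Big)\Gamma_{cc'} . \tag{2.3}$$

Given $K$ and $\theta\in(0,1]$, we choose the constants in the following order.

First, choose a closed interval $J\subset[\frac12,\frac32]$, with $1$ in its interior, on which $|\beta''(z)-\beta''(1)|\le1/(4K)$. Since $\beta''(1)/2=1/p-1/2>1/2$, (2.1) yields

$$\big[\beta[z,z_c,z_{c'}]\Gamma_{cc'}\big]\succeq\tfrac14I\qquad\text{if }z,z_1,\dots,z_K\in J. \tag{2.4}$$

Second, choose $0<\eta\le\min\{\kappa,\frac12\}$ such that

$$(1-\eta)^2\Big(\lambda+\frac{\lambda^{p-1}}{1-p}\Big)>2(t_p+\eta)\qquad\text{if }\lambda>0,\ \lambda^{p/2}\notin J, \tag{2.5}$$

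$$(t_p+\eta)(1+\kappa)^{-1/t_p}<t_p(1-\eta). \tag{2.6}$$

This is possible because $\lambda+\lambda^{p-1}/(1-p)$ is strictly convex, with minimum $2t_p$ at $\lambda=1$.

Third, choose distinct nodes in $J$ with $1\le z_c^2\le1+\theta$ and with $z_c,\lambda_c$ rational. Such nodes are dense in the permitted interval because $p$ is rational. As the nodes tend to $1$ and $\delta\to0$, we have $s_{cc'}\to1$ and $g_{cc'}\to t_p$. By (2.1) and $\|V^+\|\le1$, we can therefore fix the nodes so that, for all sufficiently small $\delta\le\eta$,

$$\|W-I-\kappa\Pi\|\le\eta,\qquad\|G-t_p(I-\Pi)\|\le\eta . \tag{2.7}$$

In particular, $W\succ0$, $Y\succeq0$, and

$$\|W-I\|\le\kappa,\qquad\|W\|=1+\kappa,\qquad f(0)=\|W^{-1/2}GW^{-1/2}\|_F^2\le9t_p^2KD . \tag{2.8}$$

The rational number $\delta$ is chosen last. None of these constants depends on $D$ or on the links.

**Lemma 2.2** *There is $\gamma>0$, independent of $\delta$, $D$ and the links, such that the following holds for all sufficiently small $\delta$. For every $\lambda>0$ and unit vector $u$, either $F(\lambda,u)>0$ or there is a class $c$ with*

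$$F(\lambda,u)\ge-\delta z_c^2+\gamma\operatorname{dist}(u,\mathcal V_c)^2 .$$

*Proof* Let $z=\lambda^{p/2}$. By (2.7), $u^TWu\ge1-\eta$ and $u^TGu\le t_p+\eta$. If $z\notin J$, then (2.5) gives $F(\lambda,u)>0$.

Suppose $z\in J$, and let $z_c$ be a nearest node. Write $u=\sum_{c'}V_{c'}x_{c'}+u'$ with $u'=\Pi u$, and set

$$e^2:=\sum_{c'\ne c}|x_{c'}|^2+|u'|^2\le1 .$$

Then $|u-V_cx_c|^2\le2Ke^2$, so $|V_cx_c|^2=1+O(e)$. Here and below, implied constants are independent of $\delta$, $D$ and the links. By (2.3) and (2.4),

$$u^T\Phi(z)u\ge\frac18\sum_{c'}(z-z_{c'})^2|x_{c'}|^2+\frac12|u'|^2+\delta\sum_{c'}(z-z_{c'})s_{c'c'}|V_{c'}x_{c'}|^2 .$$

For every $c'$ we have $|z-z_{c'}|\ge|z-z_c|$. For $c'\ne c$, this distance is also at least half the smallest node spacing. Moreover, $\sum_{c'}|x_{c'}|^2+|u'|^2\ge1/(2K)$. Hence the first two terms sum to at least $\gamma_1((z-z_c)^2+e^2)$ for a constant $\gamma_1>0$. The last term equals

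$$\delta(z-z_c)s_{cc}+O\big(\delta((z-z_c)^2+e^2)\big).$$

Since $\lambda=\lambda_c+O(|z-z_c|)$ and $\lambda_cs_{cc}=z_c$,

$$2\lambda(z-z_c)s_{cc}=z^2-z_c^2+O((z-z_c)^2).$$

Lemma 2.1(ii) now gives

$$F(\lambda,u)\ge-\delta z_c^2+(2\lambda\gamma_1-O(\delta))\big((z-z_c)^2+e^2\big).$$

As $\lambda\ge2^{-2/p}$ and $\operatorname{dist}(u,\mathcal V_c)^2\le2Ke^2$, the claim follows. □

The next proposition turns a system into an instance of (1.2). Its bounds have no additive error, which is what allows us to prove exact optimality later.

**Proposition 2.3** *Given $K$, $\theta\in(0,1]$ and $\Lambda>0$, there is a rational $\delta>0$ such that the data (2.2) have the following properties, for every system with $K$ classes and every $k$.*

(i) *If $v(P)=0$, there is $X\succeq0$ with $f_k(0)-f_k(X)=\delta\sum_cz_c^2\operatorname{tr}P_c$.*

(ii) *For every $X\succeq0$, there are projectors $P=(P_c)$ with*

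$$f_k(0)-f_k(X)\le\delta\Big(\sum_cz_c^2\operatorname{tr}P_c-\Lambda v(P)\Big).$$

(iii) *Let $\mathcal S$ be a set of classes whose mutual links are zero, and let $\Pi_c$ project onto $\mathcal V_c$. Then $\bar X:=\sum_{c\in\mathcal S}\lambda_c\Pi_c$ is rational, satisfies (1.3) for all $0<\mu\le\|W\|^{-2}$, and has $f(0)-f(\bar X)=\delta D\sum_{c\in\mathcal S}z_c^2$.*

*Proof* Replacing each link by $M_{cc'}\otimes I_k$ replaces $(W,Y)$ by $(W\otimes I_k,Y\otimes I_k)$ and leaves the constants unchanged. So we may assume $k=1$.

(i) By (2.2), for $u\in\mathcal V_c$ and $w\in\mathcal V_{c'}$,

$$u^TWw=s_{cc'}u^Tw . \tag{2.9}$$

Also $\Phi(z_c)V_c=0$ by (2.3). If $v(P)=0$, the subspaces $V_c(\operatorname{range}P_c)$ are mutually orthogonal. Let $X$ equal $\lambda_c$ times the identity on the $c$-th subspace, and zero on the orthogonal complement of their sum. By (2.9), the cross terms in Lemma 2.1(i) vanish. By Lemma 2.1(ii), each eigenvector in the $c$-th subspace contributes exactly $-\delta z_c^2$.

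(ii) Diagonalize $X$ and discard the eigenpairs with eigenvalue zero or with $F>0$. Assign each remaining eigenvector to a class given by Lemma 2.2. Let the $r_c$ vectors assigned to $c$ be the columns of $U_c$, and put

$$\tilde U_c:=\Pi_cU_c,\qquad e_c:=\|U_c-\tilde U_c\|_F^2,\qquad E:=\sum_ce_c.$$

Lemmas 2.1 and 2.2 give

$$f(0)-f(X)\le\delta\sum_cz_c^2r_c-\gamma E .$$

The matrix $\tilde U_c^T\tilde U_c\preceq I$ has trace $r_c-e_c$, so at most $2e_c$ of its eigenvalues are below $1/2$. Let $R_c$ be the spectral projector of $\tilde U_c\tilde U_c^T$ for $[\frac12,1]$. Then $\operatorname{tr}R_c\ge r_c-2e_c$ and $R_c\preceq2\tilde U_c\tilde U_c^T$. For $c\ne c'$, the relation $U_c^TU_{c'}=0$ implies

$$\|R_cR_{c'}\|_F^2\le4\|\tilde U_c^T\tilde U_{c'}\|_F^2\le8(e_c+e_{c'}).$$

Let $P_c$ project onto the preimage of $\operatorname{range}R_c$ under the injective map $V_c$. Then $\operatorname{tr}P_c=\operatorname{tr}R_c$ and

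$$P_cM_{cc'}P_{c'}=P_cV_c^TR_cR_{c'}V_{c'}P_{c'}.$$

Since $\|V_c\|^2\le K$, we get $v(P)\le16K^3E$. Thus (ii) holds once $\delta(4+16K^3\Lambda)\le\gamma$.

(iii) Rationality is clear, and the value follows from the proof of (i). Let $c\in\mathcal S$ and $u\in\mathcal V_c$. By (2.9), $\bar XWu=z_cu$. As $\Phi(z_c)u=0$,

$$(G-W\bar XW)u=(1-\delta)\beta(z_c)u=\tfrac{\nu p}2\lambda_c^{p-1}u .$$

So $\bar X+\mu(G-W\bar XW)$ acts on $\mathcal V_c$ as the scalar $\lambda_c+\frac{\nu\mu p}2\lambda_c^{p-1}$. Since

$$L_{\nu\mu}=(\mu(1-\delta))^{1/(2-p)}<1\le\lambda_c,$$

the function $h_{\nu\mu}$ maps this scalar to $\lambda_c$.

On the invariant subspace $\ker\bar X$, all eigenvalues are at most $\mu(t_p+\eta)$. By (2.6) and $\mu\le(1+\kappa)^{-2}$, this is less than $t_pL_{\nu\mu}$. These eigenvalues are mapped to zero, which proves (1.3). □

To obtain a constant gap, we must encode arbitrarily large games with a bounded number of classes. We use the following quantum expander, a variant of Harrow's construction [6].

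**Lemma 2.4** *There is an absolute constant $C$ with the following property. If $d-1$ is an odd prime, one can construct in time polynomial in $d$ three signed permutation matrices $S_1^{(d)},S_2^{(d)},S_3^{(d)}$ such that, for every matrix $Z$ on $\mathbb R^d\otimes\mathbb R^l$,*

$$\Big\|Z-I_d\otimes\tfrac1d\operatorname{tr}_dZ\Big\|_F^2\le C\sum_{i=1}^3\big\|(S_i^{(d)}\otimes I)Z(S_i^{(d)}\otimes I)^T-Z\big\|_F^2 .$$

*Here $\operatorname{tr}_d$ is the partial trace over $\mathbb R^d$.*

*Proof* By summing over blocks, it suffices to treat $l=1$. Let $S_1,S_2$ represent $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ acting on the $d$ points of the projective line over $\mathbb F_{d-1}$. Let $S_3$ be a diagonal sign matrix with trace zero. Put $e:=\max_i\|S_iZS_i^T-Z\|_F$.

Selberg's theorem [10, Sect. 4.4] gives an absolute $c_0>0$ with this property: in any orthogonal representation of $SL_2(\mathbb F_{d-1})$, a unit vector orthogonal to the invariant vectors is moved at least $c_0$ by one of these two generators. Apply it to the conjugation action on matrices. The action on the projective line is doubly transitive, so the invariant matrices are spanned by $I$ and the projector $O$ onto the constant vectors. Hence $\|Z-aI-bO\|_F\le e/c_0$ for some $a,b$.

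Since $\|S_3OS_3-O\|_F=\sqrt2$, we have $\sqrt2|b|\le e+2e/c_0$. Thus $Z$ is within a constant multiple of $e$ of a scalar matrix. The nearest scalar matrix is $(\operatorname{tr}Z/d)I$. □

A *game* with $\alpha$ answers is a list of question pairs $(x_r,y_r)$ and sets $\mathcal R_r\subset\{1,\dots,\alpha\}^2$ of rejected answer pairs, for $r=1,\dots,m$. A *strategy of dimension* $j$ assigns to each question $x$ matrices $H_a^x\in\mathbb S^j_+$ with $\sum_aH_a^x=I$. Its *error* is

$$\frac1{mj}\sum_{r=1}^m\ \sum_{(a,b)\in\mathcal R_r}\operatorname{tr}(H_a^{x_r}H_b^{y_r}).$$

It is *perfect* if all $H_a^x$ are projectors and the error is zero.

The systems below have two kinds of classes, called *guards* and *plays*, with zero links between guards. Denote

$$\tau(P):=\sum_{c\text{ guard}}\operatorname{tr}(I-P_c),\qquad\pi(P):=\sum_{c\text{ play}}\operatorname{tr}P_c .$$

**Proposition 2.5** *For every $\alpha$ and $\sigma>0$ there is $\xi>0$ as follows. From a game with $\alpha$ answers, one can construct in polynomial time a system with two guards and $7\alpha$ plays such that, for every $k$:*

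(i) *If the game has a perfect strategy of dimension $k$, there are projectors $P$, zero on the guards, with $v(P)=0$ and $\pi(P)=7Dk$.*

(ii) *If every strategy of dimension at most $k$ has error at least $\sigma$, then all families of projectors on $\mathbb R^D\otimes\mathbb R^k$ satisfy*

$$2\pi(P)\le(7-\xi)\tau(P)+3v(P). \tag{2.10}$$

*Proof* *Construction.* By Bertrand's postulate, choose $2m\le n\le4m$ with $n-1$ an odd prime. Label coordinate $r$ of $\mathbb R^n$ by $x_r$, coordinate $m+r$ by $y_r$, and any remaining coordinates by $x_1$. Write $x(\omega)$ for the label of $\omega$. Let $\varphi$ be a permutation whose cycles are the sets of coordinates with equal labels.

Let $m'$ be the least power of two with $m'\ge m$. A Hadamard matrix gives $\chi_1,\dots,\chi_{m'}\in\{\pm1\}^m$ with $\sum_s\chi_s\chi_s^T=m'I$. For each triple $t=(s,l,l')$ with $1\le s\le m'$ and $1\le l,l'\le n$, set

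$$Z_t^{ab}:=\sum_{r:\,(a,b)\in\mathcal R_r}\chi_s(r)\,\mathbf e_{\varphi^l(r)}\mathbf e_{\varphi^{l'}(m+r)}^T ,$$

where $\mathbf e_\omega$ are the coordinate vectors. This is a signed partial permutation matrix.

Choose $m'n^2\le d\le2m'n^2$ with $d-1$ an odd prime, and identify the triples with distinct coordinates of $\mathbb R^d$. Put $D:=nd$ and

$$Z^{ab}:=\sum_tZ_t^{ab}\otimes\mathbf e_t\mathbf e_t^T,$$

$$U_0:=I,\qquad U_i:=I_n\otimes S_i^{(d)},\qquad U_{i+3}:=S_i^{(n)}\otimes I_d\qquad(i=1,2,3).$$

The guards are $g,g'$. The plays are the pairs $(i,a)$ with $0\le i\le6$ and $1\le a\le\alpha$. Apart from transposes, the only links that may be nonzero are

$$\begin{aligned}
&M_{g,(i,a)}=I,\quad M_{g',(i,a)}=U_i,\\
&M_{(i,a),(i,b)}=M_{(0,a),(i,b)}=I&&(a\ne b),\\
&M_{(i,a),(i+3,b)}=U_i&&(a\ne b,\ i=1,2,3),\\
&M_{(1,a),(2,b)}=Z^{ab}.
\end{aligned}$$

*Proof of* (i). Take $P_g=P_{g'}=0$ and

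$$P_{i,a}=\sum_\omega\mathbf e_\omega\mathbf e_\omega^T\otimes I_d\otimes H_a^{x(\omega)} .$$

For each $i$, these projectors sum to the identity. They do not depend on $i$, and they commute with $U_1,U_2,U_3$. Perfection gives $H_a^{x_r}H_b^{y_r}=0$ for $(a,b)\in\mathcal R_r$, and $\varphi$ preserves labels. Hence $v(P)=0$ and $\pi(P)=7Dk$.

*Proof of* (ii). We omit identity tensor factors. Put $Q:=I-P_g$, $Q':=I-P_{g'}$ and $T_i:=\sum_aP_{i,a}$. Expansion gives

$$\|T_i-Q\|_F^2=\operatorname{tr}Q-\operatorname{tr}T_i+\sum_{a\ne b}\|P_{i,a}P_{i,b}\|_F^2+2\sum_a\|P_gP_{i,a}\|_F^2 ,$$

and there is a corresponding identity for $U_iT_iU_i^T-Q'$. The sum of all fourteen expressions is at most $7\tau-2\pi+2v$. If (2.10) fails, then

$$\sum_{i=0}^6\Big(\|T_i-Q\|_F^2+\|U_iT_iU_i^T-Q'\|_F^2\Big)+v<\xi\tau . \tag{2.11}$$

In particular, $\tau>0$. We shall extract a strategy with small error. Write $\approx$ when two matrices on $\mathbb R^D\otimes\mathbb R^k$ differ by $O(\sqrt{\xi\tau})$ in Frobenius norm, with constants depending only on $\alpha$.

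By (2.11), $Q\approx Q'\approx U_iQU_i^T$ for all $i$. Apply Lemma 2.4 to the factors $\mathbb R^n$ and $\mathbb R^d$. This gives $Q\approx I_D\otimes\bar Q$, where $0\preceq\bar Q\preceq I_k$ is the normalized partial trace of $Q$.

Let $R$ be the spectral projector of $\bar Q$ for $[\frac12,1]$, and let $j:=\operatorname{rank}R$. Since $I_D\otimes R$ is a nearest projector to $I_D\otimes\bar Q$,

$$Q\approx Q'\approx T_i\approx R .$$

Therefore $\tau=\|Q\|_F^2+\|Q'\|_F^2\le4Dj+O(\xi\tau)$. For small $\xi$, we conclude that

$$\tau\le8Dj,\qquad1\le j\le k . \tag{2.12}$$

The projector $R$ commutes with every link. The links to $g$ give $P_{i,a}\approx P_{i,a}R$. If $M_{(i,a),(i',b)}=U$ for all $a\ne b$, then

$$P_{i,a}U\approx P_{i,a}UT_{i'}\approx P_{i,a}UP_{i',a}\approx T_iUP_{i',a}\approx UP_{i',a}.$$

Thus $P_{i,a}\approx P_{0,a}$ for all $i$, and $P_{0,a}U_i\approx U_iP_{0,a}$ for $i=1,2,3$.

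Apply Lemma 2.4 to the factor $\mathbb R^d$ and compress by $R$. We obtain positive semidefinite contractions $E_a$ on $\mathbb R^n\otimes\operatorname{range}R$ with $E_a\approx P_{0,a}$. Consequently, $\Sigma:=\sum_aE_a^2\approx T_0\approx R$.

Stack the $E_a$ into a block column and take its polar decomposition. This gives $E_a=L_a\Sigma^{1/2}$, where $\sum_aL_a^TL_a=I$ on $\mathbb R^n\otimes\operatorname{range}R$. On this space,

$$\sum_a\|L_a-E_a\|_F^2=\|I-\Sigma^{1/2}\|_F^2\le\|I-\Sigma\|_F^2 .$$

Hence $L_a\approx P_{0,a}$, and so $L_aZ^{ab}L_b^T\approx P_{1,a}Z^{ab}P_{2,b}\approx0$. By (2.12), with norms now taken on $\mathbb R^n\otimes\operatorname{range}R$,

$$\sum_{a,b}\sum_t\|L_aZ_t^{ab}L_b^T\|_F^2=O(\xi Dj). \tag{2.13}$$

Let $H_a(\omega)$ be the $\omega$-th diagonal $j\times j$ block of $L_a^TL_a$. Let $H_a^x$ be the average of $H_a(\omega)$ over the coordinates labelled $x$. The matrices $H_a^x$ form a strategy of dimension $j$, so its error is at least $\sigma$. Orthogonality of the signs gives

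$$\sum_s\|L_aZ_{(s,l,l')}^{ab}L_b^T\|_F^2=m'\sum_{r:\,(a,b)\in\mathcal R_r}\operatorname{tr}\Big(H_a(\varphi^l(r))\,H_b(\varphi^{l'}(m+r))\Big).$$

In $n$ steps, $\varphi$ visits each point of a cycle of length $n_0$ at least $\lfloor n/n_0\rfloor\ge n/(2n_0)$ times. Therefore $\sum_{l=1}^nH_a(\varphi^l(\omega))\succeq\frac n2H_a^{x(\omega)}$. The left side of (2.13) is thus at least

$$\frac{m'n^2}4\,mj\sigma\ge\frac{\sigma Dj}{32}.$$

This is a contradiction if $\xi$ is small enough in terms of $\alpha$ and $\sigma$. □

## 3 Main results

We first combine Propositions 2.3 and 2.5 into one reduction that is valid for all $k$ at once. We then apply it to known families of games.

**Definition 3.1** (Admissible triple) For a given $\nu$, a triple $(W,Y,\bar X)$ of rational positive semidefinite matrices is *admissible* if $W\succ0$, $\|W-I\|\le\kappa$, and $\bar X$ satisfies (1.3) for every $\mu\in(0,\|W\|^{-2}]$.

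**Theorem 3.2** *Let $p\in(0,1)$ and $\kappa>0$ be rational, and fix $\alpha$ and $\sigma>0$. There are rational $\nu>0$ and $\varepsilon\in(0,1)$, and a polynomial-time algorithm that maps each game with $\alpha$ answers to an admissible triple, such that for every $k$:*

(i) *If every strategy of dimension at most $k$ has error at least $\sigma$, then $\bar X\otimes I_k$ is a global minimizer of $f_k$.*

(ii) *If there is a perfect strategy of dimension $k$, then $f_k^*\le(1-\varepsilon)kf(\bar X)$.*

*Proof* Take the system of Proposition 2.5 and an integer $q\ge2/\xi$. Replace each guard by $7q-1$ copies and each play by $2q$ copies. Copies of different classes inherit their link, and copies of the same class have link zero. The new number $K$ of classes depends only on $\alpha$ and $\sigma$.

Apply Proposition 2.3 with $\theta=1/(14q)$ and $\Lambda=6q$, taking $\mathcal S$ to be the set of all guards. By (2.8) and Proposition 2.3(iii), the resulting triple is admissible. It is computed by rational linear algebra on matrices of polynomial size.

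(i) Given projectors for the new system, select one copy of each original class uniformly at random and average (2.10). In terms of $\pi,\tau,v$ for the new system, this gives

$$\pi\le\frac{7q-2}{7q-1}\,\tau+3qv .$$

Since $(1+\theta)(7q-2)\le7q-1$, we obtain $(1+\theta)\pi\le\tau+\Lambda v$. Using $1\le z_c^2\le1+\theta$,

$$\sum_cz_c^2\operatorname{tr}P_c-\Lambda v\le Dk\sum_{c\in\mathcal S}z_c^2-\tau+(1+\theta)\pi-\Lambda v\le Dk\sum_{c\in\mathcal S}z_c^2 .$$

Parts (ii) and (iii) of Proposition 2.3 now give $f_k(X)\ge kf(\bar X)$ for every $X\succeq0$.

(ii) Give every copy the projector supplied by Proposition 2.5(i). Then $v=0$, and Proposition 2.3(i) gives

$$f_k(0)-f_k^*\ge14q\,\delta Dk.$$

On the other hand,

$$f_k(0)-kf(\bar X)\le(1+\theta)(14q-2)\delta Dk\le(14q-1)\delta Dk .$$

Hence $f_k^*\le kf(\bar X)-\delta Dk$. Since $f(\bar X)\le f(0)\le9t_p^2KD$, we may take $\varepsilon=\delta/(9t_p^2K)$. □

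We quote the following form of $\mathrm{MIP}^*=\mathrm{RE}$. It is due to Ji et al. [8], with the bound on the number of answers due to Dong et al. [5]; see also [4].

**Theorem 3.3** ([5,8]) *There are constants $\alpha$ and $\sigma>0$, and an algorithm that maps each Turing machine to a game with $\alpha$ answers, with the following properties. If the machine halts, the game has a perfect strategy of some finite dimension. Otherwise, every strategy of every finite dimension has error at least $\sigma$.*

To match our notation, make the two provers' question sets disjoint and list one question pair for each random seed of the verifier. Our strategies are quantum strategies on a maximally entangled state, so the soundness statement applies to them. The honest provers use projective measurements on such a state. Complex projectors become real after doubling the dimension.

We can now prove the main theorem.

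**Theorem 3.4** *For all rational $p\in(0,1)$ and $\kappa>0$, there are rational $\nu>0$ and $\varepsilon\in(0,1)$ such that no algorithm, given an admissible triple, distinguishes between the following cases:*

(a) *$\bar X$ is completely global;*

(b) *$f_k^*\le(1-\varepsilon)kf(\bar X)$ for some $k$.*

*This remains true under the additional promise that $\bar X$ is a global solution of (1.2).*

*Proof* Compose Theorems 3.3 and 3.2. A machine that does not halt gives case (a), and a machine that halts gives case (b). The cases are exclusive for these triples because $f(\bar X)>0$. An algorithm distinguishing them would decide the halting problem.

For rational $p$, each $f_k$ is semialgebraic. By Tarski's theorem [15], global optimality is therefore decidable for each fixed $k$. We may first test whether $\bar X$ is global for $k=1$. If it is not, the machine halts. If it is, the additional promise holds. □

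Direct sums of feasible matrices show that $f_{k+l}^*\le f_k^*+f_l^*$. Hence the optimal value per block has a limit,

$$f_\infty^*:=\lim_{k\to\infty}f_k^*/k=\inf_kf_k^*/k .$$

**Corollary 3.5** *Let $p,\kappa,\nu,\varepsilon$ be as in Theorem 3.4, and consider rational data with $W\succ0$ and $\|W-I\|\le\kappa$.*

(i) *No algorithm computes $f_\infty^*$ with relative error at most $\varepsilon/3$.*

(ii) *The least $k$ with $f_k^*<kf_1^*$, when it exists, is not bounded by any computable function of the input length.*

(iii) *Let $\mathcal C$ be a recursively enumerable set of rational triples $(W,Y,\ell)$, each satisfying $\ell\le f_\infty^*$. Then there is an admissible triple with $\bar X$ completely global such that $\ell\le(1-\varepsilon)f(\bar X)$ whenever $(W,Y,\ell)\in\mathcal C$.*

(iv) *Suppose a recursively enumerable condition on $(W,Y,X)$ implies global optimality and is preserved by tensoring with $I_k$. Then it fails at some completely global fixed point.*

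*Proof* In case (a), $f_\infty^*=f(\bar X)$. In case (b), $f_\infty^*\le(1-\varepsilon)f(\bar X)$. This proves (i). A computable bound in (ii) would let us decide (a) by finitely many applications of Tarski's theorem.

Suppose (iii) fails. Then a machine does not halt exactly when $\mathcal C$ contains, for its instance, a bound $\ell>(1-\varepsilon)f(\bar X)$. The non-halting machines would be recursively enumerable, which is impossible.

A condition as in (iv) implies complete global optimality. If it held at every completely global fixed point, it would enumerate the non-halting machines in the same way. □

**Remark 3.1** An example of a condition as in (iv) is the equation in (1.3) with the large step $\mu=\|W^{-1}\|^2$. For this step, the surrogate function of [3, (3.6)] lies below $\mu f$, so every solution of the equation is global. Corollary 3.5 shows that no computable hierarchy of dimension-free refinements of this test certifies all completely global points.

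The next corollary rules out an extension of the thresholding representation to (1.2). It assumes nothing about computability.

**Corollary 3.6** *With the same constants, there is a rational instance of (1.2) with $\|W-I\|\le\kappa$ that has the following property. Let $\Psi$ assign a positive semidefinite matrix to each pair of data, and suppose that*

$$\Psi(OWO^T,OYO^T)=O\Psi(W,Y)O^T$$

*for all orthogonal $O$. Then, on this instance, $\min_{X\succeq0}f(X)\le(1-\varepsilon)f(\Psi(W,Y))$.*

*Proof* By the last assertion of Theorem 3.4, case (b) occurs for some $k$ and some triple with $f(\bar X)=f_1^*>0$. Take the instance $(W\otimes I_k,Y\otimes I_k)$. The output of $\Psi$ commutes with $I\otimes O$ for every orthogonal $k\times k$ matrix $O$, so it has the form $X\otimes I_k$. Its objective value is $kf(X)\ge kf(\bar X)$. □

In particular, this applies to every iterate and limit of the fixed-point iteration based on (1.3), started from $0$ or $Y$, with any step sizes and a fixed scalar rule for ties.

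Finally, we consider a single block.

**Theorem 3.7** *For all rational $p\in(0,1)$ and $\kappa>0$, there are rational $\nu>0$ and $\varepsilon\in(0,1)$ such that, given an admissible triple, it is NP-hard to distinguish $f_1^*\le(1-\varepsilon)f(\bar X)$ from $f_1^*=f(\bar X)$. In particular, deciding whether a fixed point of (1.3) is a global solution of (1.2) is coNP-hard.*

*Proof* Apply the PCP theorem [1] to clause–variable games. For some constants $\alpha$ and $\sigma>0$, it is NP-hard to distinguish games with a perfect strategy of dimension one from games in which every strategy of dimension one has error at least $\sigma$. Now use Theorem 3.2 with $k=1$. □

**Remark 3.2** The gap must shrink as $W$ approaches the identity. Let $\hat f_k$ be the objective with $W$ replaced by $\lambda_{\min}(W)I$. Then $\hat f_k\le f_k\le\operatorname{cond}(W)^2\hat f_k$, and $\min\hat f_k=k\min\hat f_1$ by [3, Theorem 3.4]. Therefore

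$$f_\infty^*\le f_1^*\le\operatorname{cond}(W)^2f_\infty^* .$$

## 4 Concluding remarks

Problem (1.2) has a thresholding formula and separates over diagonal blocks when $p=0$, $p=1$ or $W=I$. We have shown that both properties fail for every rational $p\in(0,1)$ in every neighbourhood of $W=I$. This gives two negative answers to the question of Chen, Xiu and Peng, if it is read as asking for a checkable characterization. Unless $\mathrm{NP}=\mathrm{coNP}$, the global fixed points have no system of polynomial-size, efficiently checkable certificates. Unconditionally, the completely global fixed points have no recursively enumerable characterization.

These are worst-case results. The constant $\varepsilon$ is very small, and we have not tried to optimize it. The nonzero eigenvalues of our matrices $Y$ lie near the threshold, so the results are compatible with global guarantees under spectral gap or statistical assumptions. The order $N$ also grows with the input, and we do not know whether complete global optimality is undecidable for some fixed $N$.
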